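# Binomial Padding for Global Optimisers of Sampled Chance Constraints: Asymptotic Validity for Almost Every Task, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint can be enforced on $N$ samples by allowing as many violations as a binomial test at level $\beta$ would accept for one fixed decision. Because the optimiser reuses the samples, this rule has been regarded as a heuristic. We show that it is asymptotically correct for almost every task.

Consider a compact decision set in $\mathbb R^d$, lower semicontinuous costs and constraints, and violation events that form a Donsker class. This covers semialgebraic constraints under any distribution. For almost every linear perturbation of the cost and almost every risk level, the probability that a global minimiser violates the true constraint tends to $\beta$ if the constraint binds, and to zero otherwise.

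We also prove a finite-sample bound for bounded costs and Lipschitz constraints whose values satisfy a density bound near zero. On average over a Gaussian perturbation of the cost and over the risk level, the failure probability exceeds $\beta$ by $O((d^4/N)^{1/6})$. No convexity, differentiability or uniqueness is assumed. The order is sharp, and for $N\ll d^4$ the rule can fail with probability tending to one under all small perturbations. For acceleration-limited trajectories the averaged bound is $O(N^{-1/6})$, whatever the number of via-points. The constants are not computed.

## 1 Introduction

A robot that plans under uncertainty usually estimates its risk by simulation. It draws $N$ scenarios and takes the cheapest trajectory that fails in at most $k$ of them. To keep the true risk below $\eta$ with confidence $1-\beta$, it must choose $k$ below $\eta N$. The difference is the *padding*, and it is paid for in task efficiency.

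In their planner CC-VPSTO, Brudermüller et al. (2024) take $k$ from the binomial distribution. This padding has order $\sqrt N$ and ignores the complexity of the problem. Their proof requires the trajectory to be independent of the scenarios, which the optimiser's output is not. Their rigorous alternative for $m$ obstacles and $H$ time steps has padding of order $mH\sqrt{N\log N}$. Yet the binomial rule nearly works in their experiments: for $N=1000$ and $\beta=0.05$, the reported failure frequencies lie between $0.053$ and $0.072$.

This raises three questions: *a)* for which tasks is the binomial padding correct, *b)* how many samples does that take, and *c)* does the answer deteriorate as the trajectory representation becomes richer? Our contributions are:

1. **Validity for almost every task (Theorem 1).** For Donsker constraint classes, the rule is asymptotically valid outside a null set of linear cost perturbations and risk levels. For almost every task whose constraint binds, no smaller padding is valid at any sample size.
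2. **A finite-sample bound (Theorem 2).** Under a Lipschitz condition and a density bound, the excess failure probability averaged over nearby tasks is $O((d^4/N)^{1/6})$. The bound is uniform over nonconvex decision sets and costs, and it extends to approximate minimisers.
3. **A bound for trajectories (Corollary 2).** Under an acceleration limit, $d$ is replaced by a physical length. The number of via-points disappears, and the obstacles and time steps enter only through the density bound.
4. **Matching lower bounds (Theorem 3).** The exponent $1/6$ is attained by one fixed planar problem. In dimension $d$, the transition at $N\asymp d^4$ is sharp.

The results concern global minimisers of the sampled problem, or decisions close to them in cost.

## 2 Related Work

General guarantees for the sample average approximation account for the optimiser through a measure of complexity. Luedtke and Ahmed (2008) use covering numbers, and Alamo et al. (2009) use the VC dimension. For convex constraints, Calafiore (2010) and Campi and Garatti (2011) multiply a binomial tail by a combinatorial factor. Structured removal rules avoid this factor (Romao et al., 2023; Calafiore, 2026), but need not return the cheapest decision with $k$ violations. A recent preprint studies that cheapest decision through the number of scenarios needed to determine it (*Foundations and Limits*, 2026). These bounds hold for every task in their class, so some dependence on complexity is unavoidable (Example 1).

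A second approach restores independence by holding out data (Lam and Qian, 2019; Zhao et al., 2024; Dumouchelle et al., 2026). We analyse the original procedure, which uses every sample for optimisation.

Closest to our work is the asymptotic theory of regular problems. With a unique and stable optimum, optimisation often has no first-order statistical effect. This is known for optimal values (Shapiro, 1991), minimum-volume sets (Einmahl and Mason, 1992; Polonik, 1997) and empirical likelihood (Duchi et al., 2021). Theorem 1 combines that principle with generic uniqueness, in the spirit of Spingarn and Rockafellar (1979), so that regularity need not be assumed.

Our exponent comes from the cube-root balance of Kim and Pollard (1990), whose theory assumes quadratic growth. The main technical contribution here is to obtain it in finite samples without a growth condition, and with the correct dependence on dimension. Averaging over perturbed instances follows smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). Splitting a Gaussian field into independent parts to study its near-optimisers is a device from the study of multiple peaks (Chatterjee, 2014; Ding et al., 2015).

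## 3 Problem Formulation

### 3.1 Preliminaries

Let $\delta\sim P$ be a scenario and $X$ a compact set of decisions. For a constraint function $g$, put

$$A_x=\{\delta: g(x,\delta)>0\},\qquad V(x)=P(A_x).$$

Given $N$ independent scenarios, $s_N(x)$ counts those in $A_x$, and

$$G(x)=NV(x)-s_N(x).$$

We write $F_N(k;p)$ for the distribution function of $\mathrm{Bin}(N,p)$. Each atom of this distribution is at most $C/\sqrt{Np(1-p)}$. Outside Section 7, $C$ denotes an absolute constant that may change between lines. Outer probabilities and expectations are understood where needed.

### 3.2 Chance-Constrained Optimisation and Its Surrogate

The true problem and its surrogate are

$$\min\{J(x):x\in X,\ V(x)\le\eta\},\tag{1}$$

$$\min\{J(x):x\in X,\ s_N(x)\le k\}.\tag{2}$$

Fix $\beta\in(0,1)$. The *binomial threshold* is

$$k=\max\{j\ge-1:F_N(j;\eta)\le\beta\}.$$

Put $\beta_N=F_N(k;\eta)$. Then $0\le\beta-\beta_N\le C/\sqrt{N\eta(1-\eta)}$.

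The *failure probability* $p_N$ is the probability that (2) has a minimiser $\hat x$ with $V(\hat x)>\eta$. If (2) is infeasible, no decision is returned and no failure occurs. A *task* is a choice of cost and risk level. Our upper bounds allow the worst tie-breaking, and our lower bounds hold for every tie-breaking.

### 3.3 Limitation of the Binomial Threshold

**Example 1 (parallel corridors).** Let $x=(i,y)\in\{1,\dots,M\}\times[0,1]$ and $J=1-y$. A scenario consists of independent uniform variables $U_1,\dots,U_M$ on $[0,1]$, and $g=(y-U_i)/2$. Then $V=y$. Each corridor independently admits a sample-feasible $y>\eta$ with probability $\beta_N$. Hence

$$p_N=1-(1-\beta_N)^M$$

for every $\eta$, which can be arbitrarily close to one.

Now fix $\eta$ and restrict $y$ to $[\eta,1]$. The same formula then holds for every cost that is strictly decreasing in $y$.

Thus neither a generic risk level nor a generic cost suffices alone. We show next that the two together do.

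## 4 Sample Average Approximation for Almost Every Task

**Assumption 1.** The set $X\subset\mathbb R^d$ is compact. The real functions $J$ and $g(\cdot,\delta)$ are lower semicontinuous. The class $\{A_x:x\in X\}$ is $P$-Donsker.

We use two consequences of the Donsker property (van der Vaart and Wellner, 1996). First, $\sup_x|G(x)|=O_P(\sqrt N)$. Second, for every $t>0$,

$$\lim_{r\downarrow0}\ \limsup_{N\to\infty}\ \Pr\Big[\sup_{P(A_x\triangle A_y)\le r}|G(x)-G(y)|>t\sqrt N\Big]=0.\tag{3}$$

A constraint that is semialgebraic in $(x,\delta)$ defines a VC class, which is Donsker for every $P$. This includes piecewise polynomial trajectories checked against finitely many balls at finitely many times, under any joint law of the obstacle positions.

**Theorem 1.** *Under Assumption 1, use the cost $J_\theta(x)=J(x)+\langle\theta,x\rangle$. For Lebesgue-almost every $(\theta,\eta)\in\mathbb R^d\times(0,1)$, one of the following holds.*

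*(i) Problem (1) has a unique minimiser, whose risk equals $\eta$. Then $p_N\ge\beta_N$ for all $N$, and $p_N\to\beta$. For every $N$, each threshold larger than $k$ has failure probability greater than $\beta$.*

*(ii) Problem (1) is infeasible, or has a unique minimiser whose risk is below $\eta$. Then $p_N\to0$.*

*Proof.* By Fatou's lemma, $V$ is lower semicontinuous. Let

$$\phi(u)=\min\{J_\theta(x):V(x)\le u\},$$

with $\phi(u)=\infty$ if the set is empty. Write $x_u$ for a minimiser.

*The exceptional set.* At a fixed feasible level $u$, the value $\phi(u)$ is concave in $\theta$, and every minimiser is a supergradient. The minimiser is therefore unique for almost every $\theta$. By Fubini's theorem we may assume uniqueness at $\eta$, if it is feasible, and at all feasible rational levels.

For fixed $\theta$, the function $\phi$ is nonincreasing. We discard the level $\min V$, the discontinuities of $\phi$, and the endpoints of its maximal nondegenerate intervals of constancy. These levels are countable. Two cases remain.

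*Case 1: $\phi$ is constant on some interval $[\eta-\Delta,\eta+\Delta]$.* Choose a rational $u\in(\eta,\eta+\Delta)$. Since $k/N\to\eta$, with probability tending to one every sample-feasible decision has risk at most $u$. If $\phi(u)=\infty$, there is then no such decision.

Otherwise $x_{\eta-\Delta}$ is the unique minimiser at level $u$. It is sample-feasible with probability tending to one, and is then the unique minimiser of (2). This gives (ii).

*Case 2: $\phi$ is finite near $\eta$, continuous at $\eta$, and $\phi(u)>\phi(\eta)>\phi(u')$ whenever $u<\eta<u'$.* The minimiser $x^*=x_\eta$ must have $V(x^*)=\eta$.

For the lower bound we argue as in Lemma 1 of Luedtke and Ahmed (2008). Take any threshold $k'$ and any $u'\in(\eta,1)$. The decision $x_{u'}$ is sample-feasible with probability at least $F_N(k';u')$. In that event every minimiser of the surrogate costs less than $\phi(\eta)$, so its risk exceeds $\eta$. Letting $u'\downarrow\eta$ gives failure probability at least $F_N(k';\eta)$.

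For the upper bound, consider

$$S(\Delta)=\{x:V(x)\le\eta+\Delta,\ J_\theta(x)\le\phi(\eta-\Delta)\}.$$

Fix a small $\Delta>0$. With probability tending to one, $x_{\eta-\Delta}$ is sample-feasible and every sample-feasible decision has risk at most $\eta+\Delta$. Every minimiser of (2) then lies in $S(\Delta)$.

As $\Delta\downarrow0$, these compact sets decrease to $\{x^*\}$. Lower semicontinuity of $g$ and dominated convergence give $P(A_{x^*}\setminus A_x)\to0$ as $x\to x^*$. For $x\in S(\Delta)$,

$$P(A_x\triangle A_{x^*})=V(x)-\eta+2P(A_{x^*}\setminus A_x)\le\Delta+2P(A_{x^*}\setminus A_x).$$

By (3), it follows that $G(\hat x)-G(x^*)=o_P(\sqrt N)$, uniformly over the minimisers $\hat x$. A failure implies

$$s_N(x^*)<s_N(\hat x)+G(\hat x)-G(x^*)\le k+o_P(\sqrt N).$$

Since $s_N(x^*)\sim\mathrm{Bin}(N,\eta)$, we obtain $\limsup p_N\le\beta$. This gives (i). ∎

## 5 A Finite-Sample Guarantee

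### 5.1 Setting and Statement

Theorem 1 has no uniform rate. In Example 1, the corridors can be placed so close together that a linear perturbation hardly distinguishes them at a given $N$. A rate therefore needs a link between the distance of two decisions and the difference of their violation events.

**Assumption 2.** The set $X$ is compact in a normed space, and $J:X\to[0,1]$ is lower semicontinuous. Each $g(\cdot,\delta)$ is 1-Lipschitz, and

$$P\big(|g(x,\delta)|\le r\big)\le\mu r\qquad\text{for all }x\in X,\ r\ge0.$$

For collision avoidance, the last condition holds when the clearance has a bounded density. Assumption 2 implies

$$A_x\triangle A_y\subseteq\{|g(y,\cdot)|\le\|x-y\|\},\qquad |V(x)-V(y)|\le\mu\|x-y\|.\tag{4}$$

*Perturbed cost.* Let $\xi$ be a centred Gaussian process on $X$ with continuous paths, independent of the scenarios. Its *width* on a set $S$ is $w(S)=\mathbb E\sup_S\xi$. We normalise $w(X)\le1$ and use the cost

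$$J_\xi=J+\sigma\xi,\qquad 0<\sigma\le1.$$

The expected oscillation of the perturbation is thus at most $2\sigma$.

*Geometry.* Let $\mathcal N(S,r)$ be the least number of balls of radius $r$, centred in $S$, that cover $S$. Define

$$\mathcal E(S)=\int_0^{\operatorname{diam}S}\sqrt{1+\log\mathcal N(S,r)}\,\frac{dr}{\sqrt r}.$$

Note that $\mathcal E(S)^2\ge4\operatorname{diam}S$. Let $\kappa$ be a number such that

$$\mathcal E(S)^2\le\kappa\,w(S)\qquad\text{for all nonempty closed }S\subseteq X.\tag{5}$$

It does not depend on the cost, the constraint or the distribution. We compute it in Section 6.

*Price of risk.* Let $\phi(u)=\min\{J_\xi(x):V(x)\le u\}$. If this set is empty, we now put $\phi(u)=1+\sigma\sup_X\xi$. Define

$$\Phi(u)=\mathbb E\phi(u),\qquad \lambda(\eta)=\sup_{\Delta>0}\frac{\Phi(\eta-\Delta)-\Phi(\eta+\Delta)}{\Delta}.$$

Finally, let $p_N^\varepsilon$ be the probability, given $\xi$, that some sample-feasible decision within $\varepsilon$ of the optimal surrogate cost has risk above $\eta$. Thus $p_N^0=p_N$.

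**Theorem 2.** *Suppose Assumption 2 and (5) hold, $0<\eta\le1/2$, and (1) is feasible. For all $N\ge1$ and $\varepsilon\ge0$,*

$$\mathbb E_\xi\,(p_N^\varepsilon-\beta_N)_+\le C\left(\frac{\mu^4\kappa^4\lambda(\eta)^2}{\sigma^2\eta^3N}\right)^{1/6}+C\left(\frac{\mu^2\kappa^2\varepsilon}{\sigma\eta^2}\right)^{1/4}.\tag{6}$$

*The number $\lambda(\eta)$ is finite for almost every $\eta$. If $\eta$ is uniform on $[\eta_0/2,\eta_0]$ and independent of $\xi$, where $\eta_0\le1/2$ and (1) is feasible at level $\eta_0/2$, then*

$$\mathbb E_{\xi,\eta}\,(p_N^\varepsilon-\beta_N)_+\le C\left(\frac{\mu^4\kappa^4}{\sigma^2\eta_0^5N}\right)^{1/6}+C\left(\frac{\mu^2\kappa^2\varepsilon}{\sigma\eta_0^2}\right)^{1/4}.\tag{7}$$

The positive part lies inside the expectation, so conservative tasks cannot compensate for unsafe ones. By Markov's inequality, the bound holds for most individual tasks after enlarging $C$.

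### 5.2 Near-Optimal Decisions Have Small Width

For $\Delta>0$, let

$$S(\Delta)=\{x:V(x)\le\eta+\Delta,\ J_\xi(x)\le\phi(\eta-\Delta)+\varepsilon\}.$$

These compact sets increase with $\Delta$, and $S(1)=X$. They depend on $\xi$ but not on the scenarios. Each contains every minimiser of (1) for the cost $J_\xi$.

**Lemma 1.** $\ \mathbb E_\xi\,w(S(\Delta))\le\sqrt{2(\lambda(\eta)\Delta+\varepsilon)/\sigma}$.

*Proof.* Put $Y=\{V\le\eta+\Delta\}$ and $\Psi(s)=\mathbb E\min_Y(J+s\xi)$. Then $\Psi(\sigma)=\Phi(\eta+\Delta)$. Since $w(X)\le1$, we have $\Psi(s)\ge\Psi(\sigma)-(s-\sigma)$ for $s\ge\sigma$.

Let $\xi'$ be an independent copy of $\xi$, and let $\tau>0$. Restricting the minimum to $S(\Delta)$ gives

$$\min_Y(J+\sigma\xi-\tau\xi')\le\phi(\eta-\Delta)+\varepsilon-\tau\sup_{S(\Delta)}\xi'.$$

The left side has expectation

$$\Psi\big(\sqrt{\sigma^2+\tau^2}\big)\ge\Phi(\eta+\Delta)-\frac{\tau^2}{2\sigma}.$$

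Therefore

$$\mathbb E_\xi\,w(S(\Delta))\le\frac{\lambda(\eta)\Delta+\varepsilon}{\tau}+\frac{\tau}{2\sigma}.$$

Taking the infimum over $\tau$ proves the claim. ∎

### 5.3 Comparison with One Bernoulli Process

Fix $\xi$ and a minimiser $x^*$ of (1) for the cost $J_\xi$. After attaching an independent uniform variable to each scenario, we can choose an event $A_0\supseteq A_{x^*}$ of probability exactly $\eta$. Its count $s_0$ has law $\mathrm{Bin}(N,\eta)$. Put $G_0=N\eta-s_0$, and for $j\ge0$ define

$$\Delta_j=2^{-j},\qquad S_j=S(\Delta_j),\qquad Z_j=\sup_{x\in S_j}|G(x)-G_0|.$$

The next lemma traps a failing output in successively smaller sets.

**Lemma 2.** *Let $\hat x\in S_j$ be sample-feasible and within $\varepsilon$ of the optimal surrogate cost. Suppose $V(\hat x)>\eta$ and $s_0>k$. Then $s_0\le k+Z_j$. If also $Z_j\le N\Delta_j/4$, then $\hat x\in S_{j+1}$.*

*Proof.* Since $s_N(\hat x)\le k$,

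$$(s_0-k)+N(V(\hat x)-\eta)\le G(\hat x)-G_0\le Z_j.$$

Both terms on the left are positive. This proves the first claim. If $Z_j\le N\Delta_j/4$, it also gives $V(\hat x)\le\eta+\Delta_{j+1}$.

It remains to check the cost condition in $S_{j+1}$. The condition is automatic if the level $\eta-\Delta_{j+1}$ is infeasible. Otherwise let $y$ be a minimiser at that level. Then $y\in S_j$, and

$$s_N(y)\le s_0-N\Delta_{j+1}+Z_j\le k+2Z_j-N\Delta_j/2\le k.$$

Hence $J_\xi(\hat x)\le J_\xi(y)+\varepsilon=\phi(\eta-\Delta_{j+1})+\varepsilon$. ∎

Call $j$ *relevant* if $S_j$ contains a decision of risk above $\eta$. This property does not depend on the scenarios. Define

$$B_j=\{Z_j>N\Delta_j/4,\ \ k<s_0\le k+Z_j\},$$

$$v_j=\mu\,\mathcal E(S_j)^2,\qquad t_j=\Delta_j\sqrt{N/\eta}.$$

We use the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). If a class $\mathcal F$ has envelope $f_0$ and $L_2(P)$ bracketing numbers $\mathcal N_{[\,]}(u)$, then

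$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\big(f(\delta_i)-\mathbb Ef\big)\Big|\Big\|_2\le C\sqrt N\int_0^{\|f_0\|_2}\sqrt{1+\log\mathcal N_{[\,]}(u)}\,du.\tag{8}$$

**Lemma 3.** *For every relevant $j$, $\ \Pr(B_j)\le Cv_j/(\eta t_j)$.*

*Proof.* Let $D=\operatorname{diam}S_j$. Relevance and (4) give

$$P(A_0\setminus A_{x^*})=\eta-V(x^*)\le\mu D.$$

*Second moment.* The functions $\mathbf 1_{A_x}-\mathbf 1_{A_{x^*}}$, for $x\in S_j$, have an envelope of norm at most $\sqrt{\mu D}$. If $\|x-y\|\le r$, then

$$\{g(y,\cdot)>r\}\subseteq A_x\subseteq\{g(y,\cdot)>-r\}.$$

Thus $\mathcal N_{[\,]}(\sqrt{\mu r})\le\mathcal N(S_j,r)$. Apply (8) with the substitution $u=\sqrt{\mu r}$. The remaining term $G(x^*)-G_0$ is centred and has variance at most $N\mu D$. Together these give

$$\mathbb EZ_j^2\le CNv_j.\tag{9}$$

If $t_j>1$, Markov's inequality yields $\Pr(B_j)\le Cv_j/(\eta t_j^2)$, which suffices. Assume from now on that $t_j\le1$.

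*Conditioning.* Consider the event

$$E=\{|g(x^*,\cdot)|\le D\}\cup(A_0\setminus A_{x^*}).$$

It has probability $P(E)\le2\mu D\le v_j/2$. Outside $E$, all the events $A_x$ with $x\in S_j$ agree with $A_0$. Condition on which scenarios fall in $E$ and on their values. This determines $Z_j$.

Call the conditioning *regular* if $P(E)\le\eta/2$ and at most $N/2$ scenarios fall in $E$. By Markov's inequality, it is irregular with probability at most $2P(E)/\eta\le v_j/\eta$.

Under a regular conditioning, $s_0$ is a constant plus a binomial variable with at least $N/2$ trials and success probability in $[\eta/2,2/3]$. Its atoms are at most $C/\sqrt{N\eta}$. The interval $(k,k+Z_j]$ contains at most $Z_j$ integers. Using (9),

$$\Pr(B_j)\le\frac{v_j}{\eta}+\frac{C\,\mathbb E\big[Z_j\mathbf 1\{Z_j>N\Delta_j/4\}\big]}{\sqrt{N\eta}}\le\frac{v_j}{\eta}+\frac{C\,\mathbb EZ_j^2}{N\Delta_j\sqrt{N\eta}}\le\frac{Cv_j}{\eta t_j}.\qquad∎$$

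### 5.4 Proof of Theorem 2

Let $L_1$ and $L_2$ be the two terms on the right of (6), without their constants. Take any $L>0$ with $L\ge L_1+L_2$. We prove the bound $CL$, which is trivial unless $L<1$. Let $j_*$ be the first index with $t_{j_*}\le L$. Since $t_0\ge1$, we have $t_{j_*}>L/2$.

Suppose that a failure occurs at $\hat x$ and that $s_0>k$. Start from $\hat x\in S_0=X$ and apply Lemma 2 repeatedly. Either $B_j$ occurs for some relevant $j\le j_*$, or

$$k<s_0\le k+N\Delta_{j_*}/4.$$

The latter event has probability at most $Ct_{j_*}\le CL$. Since $\Pr(s_0\le k)=\beta_N$, Lemma 3 gives

$$p_N^\varepsilon\le\beta_N+CL+C\sum_{j\le j_*}\frac{v_j}{\eta t_j}.\tag{10}$$

By (5) and Lemma 1, for $j\le j_*$,

$$\frac{\mathbb E_\xi v_j}{\eta}\le\frac{\mu\kappa}{\eta}\sqrt{\frac{2(\lambda(\eta)\Delta_j+\varepsilon)}{\sigma}}\le\sqrt2\,\big(L_1^{3/2}t_j^{1/2}+L_2^2\big)\le CL^{3/2}t_j^{1/2}.$$

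The sum in (10) therefore has expectation at most

$$CL^{3/2}\sum_{j\le j_*}t_j^{-1/2}\le CL.$$

This proves (6).

The function $\Phi$ is nonincreasing, with total variation at most $1+2\sigma\le3$. The Hardy–Littlewood maximal inequality for the measure $-d\Phi$ gives

$$\operatorname{Leb}\{\eta:\lambda(\eta)>t\}\le C/t.$$

Hence $\lambda$ is finite almost everywhere. Its cube root has average over $[\eta_0/2,\eta_0]$ at most

$$\int_0^\infty\min\Big\{1,\frac{C}{\eta_0s^3}\Big\}\,ds\le C\eta_0^{-1/3}.$$

Averaging (6) now gives (7). ∎

**Remark 1.** The bounds do not involve $\beta$. If the bound equals $b<\beta$, running the rule at level $\beta-b$ gives confidence at least $1-\beta$, jointly over the perturbation and the scenarios. For $\varepsilon=0$ and fixed problem parameters, this lowers $k$ by $O(N^{1/3})$. The complexity of the problem thus enters only below the $\sqrt N$ scale of the binomial padding.

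## 6 Trajectory Optimisation with Chance Constraints

It remains to compute $\kappa$. We use Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18). If a centred Gaussian process has expected supremum $w_0$ on $S$, then, in its standard-deviation metric,

$$\log\mathcal N(S,r)\le Cw_0^2/r^2,\qquad\operatorname{diam}S\le\sqrt{2\pi}\,w_0.\tag{11}$$

Below, moving the centres of a cover into $S$ doubles its radius, which only changes constants.

### 6.1 Finitely Many Decision Variables

**Corollary 1.** *Let $X$ lie in a Euclidean ball of radius $R$ in $\mathbb R^d$. Take $\xi(x)=\langle Z,x\rangle/(R\sqrt d)$, with $Z$ standard Gaussian. Then (5) holds with $\kappa=CRd$. Under the remaining hypotheses of (7),*

$$\mathbb E_{\xi,\eta}\,(p_N-\beta)_+\le C\left(\frac{(\mu R)^4d^4}{\sigma^2\eta_0^5N}\right)^{1/6}.$$

*Proof.* Clearly $w(X)\le1$. For a set $S$ with more than one point, put $w_0=R\sqrt d\,w(S)$ and $r_0=w_0/\sqrt d$.

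For $r_0\le r\le\operatorname{diam}S$, use (11). For $r<r_0$, first cover $S$ by $e^{Cd}$ balls of radius $r_0$, using (11), and then cover each ball by the volume bound. This gives $1+\log\mathcal N(S,r)\le Cd\log(3r_0/r)$. Consequently,

$$\mathcal E(S)\le C\sqrt{dr_0}+\frac{Cw_0}{\sqrt{r_0}}\le Cd^{1/4}\sqrt{w_0}.$$

Squaring gives (5). ∎

### 6.2 Acceleration-Limited Trajectories

Corollary 1 suggests that every additional via-point requires more samples. An acceleration limit removes this dependence.

Consider trajectories in $\mathbb R^n$ on a horizon $T$, with a common initial position and velocity and with acceleration at most $a$. After rescaling time, these are curves $q:[0,1]\to\mathbb R^n$ with Lipschitz velocity and $|\ddot q|\le\ell:=aT^2$. Let $X$ be any set of such curves that is closed in the supremum norm. It is compact by the Arzelà–Ascoli theorem. We may take all such curves, or a closed family of splines with any number of via-points.

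Let $W$ be a standard Brownian motion in $\mathbb R^n$, and put

$$\xi(q)=\frac1{\ell\sqrt n}\int_0^1\langle\ddot q(t),W(1-t)\rangle\,dt.\tag{12}$$

This perturbation places a random price on acceleration. It is continuous on $X$, because uniform convergence there implies weak convergence of the accelerations.

**Corollary 2.** *For this $X$ and $\xi$, condition (5) holds with $\kappa=Cn^{3/2}aT^2$. Under the remaining hypotheses of (7),*

$$\mathbb E_{\xi,\eta}\,(p_N-\beta)_+\le Cn\left(\frac{(\mu aT^2)^4}{\sigma^2\eta_0^5N}\right)^{1/6}.$$

*Proof.* The acceleration limit gives $w(X)\le1$. By integration by parts, the standard-deviation metric of $\ell\sqrt n\,\xi$ is $\|\dot q_1-\dot q_2\|_{L_2}$. This metric dominates $\|q_1-q_2\|_\infty$. Put $w_0=\ell\sqrt n\,w(S)$. By (11), $S$ is covered by $\exp(Cw_0^2/r_1^2)$ balls of radius $r_1$ in this metric.

The scalar functions with $h(0)=0$ and $\|\dot h\|_{L_2}\le1$ can be covered by $\exp(C/r)$ balls of radius $r$ in the supremum norm (Birman and Solomjak, 1967). Applying this to each coordinate, with radius $r/\sqrt n$, gives

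$$\log\mathcal N(S,r)\le C\Big(\frac{w_0^2}{r_1^2}+\frac{n^{3/2}r_1}{r}\Big).$$

With $r_1=w_0^{2/3}r^{1/3}n^{-1/2}$, the right side is at most $Cn(w_0/r)^{2/3}$. Since $\operatorname{diam}S\le Cw_0$,

$$\mathcal E(S)\le C\sqrt n\,w_0^{1/3}\int_0^{Cw_0}r^{-5/6}\,dr\le C\sqrt{nw_0}.$$

Squaring gives (5). ∎

**Example 2 (moving obstacles).** For obstacle paths $p_j$, combined radii $r_j$ and a set $\mathcal T$ of checking times, let

$$g(q,\delta)=\zeta+\max_{j\le m}\ \sup_{t\in\mathcal T}\big(r_j-|q(t)-p_j(t)|\big).$$

Here $\zeta$ is an error in the safety margin, independent of the obstacles, with density at most $\mu/2$. The conditions on $g$ in Assumption 2 hold for every joint law of the obstacle paths. The bound of Corollary 2 is then independent of $m$, of the number of via-points and of $\mathcal T$, which may be the whole horizon.

### 6.3 Receding-Horizon Optimisation

At each control step, the decision set, cost and distribution may depend arbitrarily on the past. Suppose they satisfy the hypotheses of (7) with a common bound $b$, and that $\xi$, $\eta$ and the scenarios are drawn afresh. Conditionally on the past, the new plan exceeds its risk level with probability at most $\beta+b$.

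Brudermüller et al. (2024) obtain a guarantee for each step by assuming that all admissible plans have nearly the same violation event. That assumption is not needed here. Lemma 1 supplies a similar property, on average, for the plans that compete for optimality.

## 7 Lower Bounds

Fix $\beta$ and a compact interval $I\subset(0,1/2]$. In this section, the positive constants $c$, $C$ and $N_0$ depend only on $\beta$ and $I$.

**Lemma 4.** *Let $\eta\in I$ and $N\ge N_0$. Suppose the decisions $x_0,\dots,x_M$ have a common risk $\eta'\in[\eta,\eta+N^{-1/2}]$, and their violation events agree outside an event $E$ with $P(E)\le\eta/2$. Put*

$$Y=s_N(x_0)-\min_i s_N(x_i).$$

*If $\Pr(Y\ge h)\ge1/10$ for an integer $1\le h\le\sqrt N$, then*

$$\Pr\big[\min_i s_N(x_i)\le k\big]\ge\beta+\frac{ch-C}{\sqrt N}-C\sqrt N(\eta'-\eta).$$

*Proof.* For $p\in[\eta,\eta']$,

$$|\partial_pF_N(k;p)|=N\Pr[\mathrm{Bin}(N-1,p)=k]\le C\sqrt N.$$

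Hence $\Pr[s_N(x_0)\le k]\ge\beta-C/\sqrt N-C\sqrt N(\eta'-\eta)$.

Condition on which scenarios fall in $E$ and on their values. This determines $Y$. The count $s_N(x_0)$ becomes a constant plus a binomial variable with success probability in $[\eta/2,3/4]$. Its conditional mean has expectation $k+O(\sqrt N)$ and variance at most $N$.

With probability at least $19/20$, this mean is within $C\sqrt N$ of $k$ and at least $N/2$ trials remain. With probability at least $1/20$, we also have $Y\ge h$. In that case the de Moivre–Laplace local limit theorem gives each of the values $k+1,\dots,k+h$ conditional probability at least $c/\sqrt N$. Each of these values of $s_N(x_0)$ implies $\min_i s_N(x_i)\le k$. Adding the two disjoint contributions proves the lemma. ∎

**Theorem 3.** *The following problems exist. Each satisfies Assumption 2 with $\mu=4$ and has its decision set in a Euclidean ball of radius $\sqrt2$. The bounds hold for every $\eta\in I$ and every cost $J+\langle\theta,\cdot\rangle$ with $|\theta|\le1/4$.*

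*(a) One fixed problem in $\mathbb R^2$, with a convex quadratic cost and a linear constraint, has $p_N\ge\beta+cN^{-1/6}$ for all $N\ge N_0$.*

*(b) For every $d\ge2$ and $N\ge N_0$, some problem in $\mathbb R^d$ has*

$$p_N\ge\beta+c\min\{1,(d^4/N)^{1/6}\}.$$

*(c) If $N\to\infty$ and $d^4/N\to\infty$, some sequence of problems in $\mathbb R^d$ has $p_N\to1$.*

*Proof.* All three constructions use $x=(y,u)\in[0,1]\times\mathcal U$, where $\mathcal U$ lies in the unit ball of $\mathbb R^{d'}$ and $d'\le d-1$. Any remaining coordinates are zero. Put

$$J=\tfrac12(1-y+|u|^2),\qquad g=\tfrac12\big(y+\psi(u)-U\big).$$

Here $U$ is uniform on $[0,1]$, and $\psi$ is an independent random 1-Lipschitz function with a symmetric law and $|\psi|\le\alpha:=\frac12\min I$.

Assumption 2 holds with $\mu=4$. We have $V=y$ for $y\in[\alpha,1-\alpha]$, and $V$ is nondecreasing in $y$. Up to a constant, the perturbed cost is

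$$-\gamma y+\tfrac12|u-u^*|^2,\qquad\gamma\ge\tfrac14,\quad|u^*|\le\tfrac14.$$

For a small constant $c_0$ chosen below, set

$$\rho=c_0(d'/N)^{1/3},\qquad\eta'=\eta+200\rho^2,\qquad L=\big((d')^4/N\big)^{1/6}.$$

Then

$$\sqrt{\rho d'}=\sqrt{c_0}\,L,\qquad\sqrt N\rho^2=c_0^2L.\tag{13}$$

Call $(\eta',u)$ a *candidate* if $u\in\mathcal U$ and $|u-u^*|\le9\rho$. If some candidate is sample-feasible, comparing costs shows that every minimiser has $y\ge\eta'-162\rho^2>\eta$. A sample-feasible candidate therefore forces a failure.

*(a)* Take $d'=1$, $\mathcal U=[-1,1]$ and $\psi(u)=\alpha bu$, where $b$ is a fair sign. Consider the candidates at $u^*$ and $u^*+\rho$. Their violation indicators differ by $+1$ and by $-1$ with probability $\alpha\rho/2$ each.

Since $N\rho\to\infty$, the Berry–Esseen theorem shows that Lemma 4 applies with $h=\lfloor\sqrt{N\alpha\rho}\rfloor$. By (13),

$$p_N\ge\beta+\big(c\sqrt{c_0}-Cc_0^2\big)L-C/\sqrt N.\tag{14}$$

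Choosing $c_0$ small and then $N_0$ large proves (a).

*Construction for (b) and (c).* Let $1\le d'\le\sqrt N$, and let $\mathcal U$ be a maximal $\rho$-separated subset of the unit ball. Put $\psi(u)=\rho b_u/2$, with independent fair signs $b_u$. This function is 1-Lipschitz on $\mathcal U$, and $|\psi|\le\alpha$ for large $N$.

The balls of radius $\rho$ about the candidate values of $u$ cover the ball of radius $8\rho$ about $u^*$. There are therefore at least $8^{d'}$ candidates. Their violation events agree outside $E=\{|U-\eta'|\le\rho/2\}$.

Let $K$ be the number of scenarios in $E$. With probability tending to one, $K\ge N\rho/2$, and $N\rho/d'\to\infty$ uniformly in $d'\le\sqrt N$. Given the values of $U$, the candidates' counts within $E$ are independent $\mathrm{Bin}(K,1/2)$ variables.

Split the $K$ trials into $d'$ blocks, each of size at least $K/(2d')$. By the central limit theorem, a large block of size $s$ falls at least $\sqrt s/4$ below its mean with probability at least $1/4$. Each candidate therefore has probability at least $4^{-d'}$ of falling at least

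$$h=\big\lfloor\sqrt{N\rho d'}/8\big\rfloor$$

below $K/2$. Fix one candidate $x_0$. Some other candidate falls this low with probability at least

$$1-\exp\big(-(8^{d'}-1)4^{-d'}\big).\tag{15}$$

This is always greater than $4/5$, and it tends to one as $d'\to\infty$.

*(b)* Take $d'=\min\{d-1,\lfloor N^{1/4}\rfloor\}$, so that $L\le1$. Independently of the other candidates, the count of $x_0$ within $E$ is at least $K/2$ with probability at least $1/2$. Lemma 4 therefore applies with this $h$ and gives (14) again. Since $L\ge c\min\{1,(d^4/N)^{1/6}\}$, this proves (b).

*(c)* Take $d'=\min\{d-1,\lfloor\sqrt N\rfloor\}$, so that $L\to\infty$. Let $Q$ be $K/2$ plus the number of scenarios with $U<\eta'-\rho/2$. It has mean $N\eta'$ and variance at most $N$. By (15), with probability tending to one some candidate has count at most $Q-h$. By (13),

$$\frac{Q-h-k}{\sqrt N}=\Big(200c_0^2-\frac{\sqrt{c_0}}8\Big)L+O_P(1).$$

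For small $c_0$ this tends to $-\infty$ in probability, which proves (c). ∎

**Remark 2.** Take $R=\sqrt2$ and $\sigma\le1/8$ in Corollary 1. The perturbation has norm at most $1/4$ with probability at least $1/2$, so part (b) matches that corollary in both $d$ and $N$.

Part (a) is also a planning problem. Identify $x$ with the planar trajectory $q(t)=t^2x$, whose endpoint must stay behind a wall of random offset and orientation. On this family, (12) is a Gaussian linear function of $x$. The exponent in Corollary 2 is therefore sharp as well.

## 8 Discussion and Future Work

For almost every binding task, Theorem 1 says that the failure probability is at least $\beta_N$ and converges to $\beta$. Theorem 3 shows that the convergence can be slow. This is consistent with the small, persistent excess reported for CC-VPSTO. Our constants are not explicit, however, so the results do not certify a particular run with 100 or 1000 samples. The error in Theorem 2 is also additive, which limits its use when $\beta$ is very small.

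The analysis requires near-global optimality within $X$. A local solver is covered if it nearly minimises over a compact region chosen independently of the current perturbation and scenarios. A solver that chooses among distant local minima by looking at the sampling noise is not covered. The guarantee in Section 6.3 concerns each plan, and does not bound the collision probability of the whole executed motion.

Two questions seem most useful for future work. One is to estimate the widths in Lemma 1 from data, so as to obtain a numerical correction to the threshold. The other is to identify the leading constant of the $N^{-1/6}$ term for smooth planning problems.

## 9 Conclusion

For Donsker constraint classes, the binomial padding is asymptotically sufficient for global minimisers of almost every task, and it is necessary for almost every task whose constraint binds. Under a Lipschitz condition and a density bound, the averaged price of reusing the samples has the sharp order $(d^4/N)^{1/6}$. For acceleration-limited trajectories it has order $N^{-1/6}$, however many via-points are used.
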